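# Inhibition Raises the Exponent: Width-Free Sample Complexity of Norm-Bounded, Noise-Tolerant Spiking Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking neural networks (SNNs) are a low-power candidate for sequence modeling, so it matters how much data they need as sequences lengthen. For non-leaky integrate-and-fire (nLIF) networks with $D$ channels and $S$ tokens, Fishell and Honnuraiah state a bound of order $DS^2$ that is only logarithmic in the width. They argue that refractory periods and soft inhibition preserve its exponent.

We determine the width-free sample complexity, up to powers of $\log(SD)$, in the following setting. Networks have fixed depth $L$ and may use skip connections. Incoming weights have $\ell_1$ norm at most a large constant, and labels must tolerate a constant amount of membrane noise.

With positive weights the answer is $\min\{D,S^2\}$. A cap of $K\le S$ spikes per neuron gives $SK$ when $D\ge2SK$. For $L\ge2$ and $D\ge C\log S$, lateral inhibition within pairs of neurons gives $S^2$ if an inhibitory jump is smaller than the threshold, and $\min\{D,S^2\}S^{2L-2}$ otherwise. Both statements hold even with positive feedforward weights. Refractory neurons with signed weights also give the latter value. Thus, under strong inhibition and for $C\log S\le D\le S^2$, the order $DS^2$ is optimal at depth two and too small at every greater depth.

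## Introduction

The dependence of sample complexity on sequence length is a standard way to compare architectures. For norm-bounded self-attention it is logarithmic [2]. Fishell and Honnuraiah [1] ask the same question of nLIF networks. They state the bound $O(DS^2\log L_{\rm global})$, where the width enters only through the Lipschitz constant $L_{\rm global}$. They then argue that refractory gating and soft inhibition change only constants, and that a hard cap on spike counts makes the growth linear. They give no lower bounds.

We ask which exponents a width-free bound can have. Such a bound needs a constraint on the weights and a margin. We use an $\ell_1$ constraint at each neuron and tolerance to bounded membrane noise. These replace the weight bound and causal-piece margin of [1]. In this setting we prove matching upper and lower bounds, up to logarithmic factors.

| Neurons | Weights | Conditions | Sample complexity |
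|---|---|---|---|
| plain | positive | at most $s$ input spikes per token | $\min\{D,S\sqrt s,S^2\}$ |
| plain, cap $K$ | positive | $D\ge2SK$ | $SK$ |
| plain | signed | $L\ge2$ | $S^2$ |
| weak lateral inhibition | positive or signed | $L\ge2$ | $S^2$ |
| strong lateral inhibition | positive or signed | | $\min\{D,S^2\}S^{2L-2}$ |
| refractory | signed | | $\min\{D,S^2\}S^{2L-2}$ |
| either of the last two, cap $K$ | signed | | $\min\{D,S^2\}K^{2L-2}$ |

The last five rows assume $D\ge C\log S$.

Earlier capacity bounds for SNNs concern single neurons or depend on network size [3–6]. The recent Rademacher bound of Zhang and Zhou [7] grows polynomially with the width; that paper also reviews a norm-based bound for stochastically firing neurons. We know of no earlier width-free bounds for spiking networks that are tight in the sequence length.

For artificial networks, norm-based bounds go back to Bartlett [8], and lower bounds appear in [9, 10]. Our margin is an analogue of the all-layer margin of Wei and Ma [11], and of the hidden-unit margins that Mason, Bartlett and Golea [12] use for threshold networks. Sampling synapses layer by layer, in the manner of [12], gives the exponent $2L$. We show that this exponent collapses to $2$ for plain or weakly inhibited neurons, although their outputs are discontinuous. We also show that it is attained once a unit can turn a small difference in potential into sustained firing.

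## Results

## 1 The nLIF Model with a Noise Margin

We set the inter-token delay and the threshold to $1$. An **input** consists of $D$ spike trains, each with at most one spike in each of the bins $[0,1),\dots,[S-1,S)$. It is **$s$-sparse** if at most $s$ channels fire in each bin. Networks are observed on $[0,2S)$.

Let $\kappa(t)=1-e^{-t/\tau}$ for $t\ge0$, and $\kappa(t)=0$ otherwise. A train with spike times $t_k$ and counting function $N$ has **trace**

$$FN(t)=\sum_k\kappa(t-t_k)=\int_0^t\tau^{-1}e^{-(t-u)/\tau}N(u)\,du .$$

The linear operator $F$ does not increase the supremum norm. The trace is nondecreasing and determines $N$. The **drive** of a neuron is $X=\sum_jw_jFN_j$, summed over its synapses. A neuron fires when its potential $V$ reaches $1$. We consider three neuron types.

- **Plain.** Here $V=X-N$, so $N(t)=\lfloor\max_{u\le t}X(u)\rfloor$. This is the nLIF neuron of [1], with instantaneous reset and no delays.
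- **Lateral inhibition of strength $\beta>0$.** Each layer is divided into pairs, with $V_1=X_1-N_1-\beta N_2$ and $V_2=X_2-N_2-\beta N_1$. If both would fire at once, only the first does.
- **Refractory period $r>0$.** After a spike, $V$ is held at $0$ for time $r$. Otherwise $V(t)=X(t)-X(u)$, where $u$ is the end of the last refractory period, or $0$ if there was none.

Under a **cap** $K\in\{1,\dots,S\}$, every neuron stops firing after $K$ spikes. There is no cap unless one is mentioned. A network is **excitatory** if all $w_j\ge0$.

**Assumption 1.1.**

1. *There are at most $L$ layers, of arbitrary finite widths. A neuron may receive synapses from the input and from all earlier layers. One neuron is the output.*
2. *Every neuron has $\sum_j|w_j|\le B$, where $B$ is at least a constant depending on $\tau,\beta,r$.*
3. *A **noise** adds to each drive a continuous function $e$ with $e(0)=0$ and $|e|\le\rho$, where $0<\rho\le1/16$ is fixed.*

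A **readout** is a fixed map from output spike trains to $\{\pm1\}$. A network labels an input **robustly** if the readout is the same under every noise.

**Definition 1.1.** A set of inputs is *shattered* if there is a readout for which every labeling of the set is produced robustly by some network in the class. The *dimension* $d$ is the largest size of a shattered set.

For each readout, the robust labels form a partial concept class. A partial class of VC dimension $d\ge2$ has realizable PAC sample complexity $\Theta((d+\log(1/\delta))/\epsilon)$ for small error $\epsilon$ and failure probability $\delta$ [13, 14]. It therefore suffices to determine $d$. Our lower bounds use only readouts that compare the spike count with a fixed number.

Constants $C,c$ depend only on $L,B,\rho,\tau,\beta,r$, and $S$ is assumed larger than such a constant. The notations $\tilde O$ and $\tilde\Theta$ hide these constants and factors $\log^{O(L)}(SD)$.

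## 2 Sample Complexity of nLIF Networks

### 2.1 Covering Numbers

Fix $m$ inputs and put $\lambda=\log(mSD)$. A **signal** is a real function of the input and of time, and $\|\cdot\|$ is the supremum over both. Let $H(\mathcal F,\varepsilon)$ be the logarithm of the least number of sets of diameter at most $\varepsilon$ that cover $\mathcal F$. Then

$$H(\mathcal F+\mathcal F',\varepsilon+\varepsilon')\le H(\mathcal F,\varepsilon)+H(\mathcal F',\varepsilon').$$

Write $\langle\mathcal F\rangle$ for the linear combinations of members of $\mathcal F$ whose coefficients have $\ell_1$ norm at most $B$.

A plain or paired neuron fires at most $\sup X$ times, and a refractory neuron at most $2S/r+1$ times. All spike counts are therefore $O(S)$, and every signal we cover will be $CS$-Lipschitz in time. Hence there is a **grid** of $O(mS^2)$ input–time pairs with the following property for $\varepsilon\ge\rho/4$. If every member of $\mathcal F$ is within $\varepsilon/4$ on the grid of one of $n$ functions, then $H(\mathcal F,\varepsilon)\le\log n$.

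The next lemma is standard. Part (b) is Maurey's sampling argument [15], and part (c) is its multiscale form, as used for convex hulls in [16].

**Lemma 2.1.** *Let $\mathcal F$ be a finite set of such signals, bounded by $R$, where $1\le R\le CS$. Let $\varepsilon\ge\rho/4$.*

*(a) $H(\langle\mathcal F\rangle,\varepsilon)\le C\lambda|\mathcal F|$.*

*(b) $H(\langle\mathcal F\rangle,\varepsilon)\le C\lambda(R/\varepsilon)^2\log(2|\mathcal F|)$.*

*(c) If $A\ge R^2$ and $H(\mathcal F,\eta)\le A/\eta^2$ for all $\eta>0$, then $H(\langle\mathcal F\rangle,\varepsilon)\le C\lambda^4A/\varepsilon^2$.*

*Proof.* We may assume $\varepsilon<2BR$. For (a), cover the coefficient ball by $(1+4BR/\varepsilon)^{|\mathcal F|}$ balls of $\ell_1$ radius $\varepsilon/2R$.

For (b), each member of $\langle\mathcal F\rangle$ is the mean of a random element of $\pm B\mathcal F$. By Hoeffding's inequality and a union bound, some average of $k=\lceil C\lambda R^2/\varepsilon^2\rceil$ samples is within $\varepsilon/4$ of it on the grid. There are at most $(2|\mathcal F|)^k$ averages.

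For (c), put $\eta_j=2^{-j}R$, and let $J\le C\lambda$ be least with $B\eta_J\le\varepsilon/8$. Let $\pi_0f=0$, and let $\pi_jf$ represent $f$ in a minimal cover at scale $\eta_j$. The differences $\pi_jf-\pi_{j-1}f$ have norm at most $3\eta_j$, and there are at most $\exp(2A/\eta_j^2)$ of them.

Up to error $\varepsilon/8$, a member of $\langle\mathcal F\rangle$ is a sum over $j\le J$ of combinations of these differences. As in (b), approximate the $j$th combination within $\varepsilon/8J$ using $O(\lambda J^2\eta_j^2/\varepsilon^2)$ samples. The logarithm of the number of resulting sums is $O(\lambda J^3A/\varepsilon^2)$. ∎

Let $\mathcal Y=\langle\text{input traces}\rangle$. Parts (a) and (b) give, for $\varepsilon\ge\rho/4$,

$$H(\mathcal Y,\varepsilon)\le C\lambda^2\min\{D,\;S^2/\varepsilon^2\}.\tag{1}$$

Starting from $\mathcal F_0=\{0\}$, put $\mathcal X_\ell=\mathcal Y+\langle\mathcal F_{\ell-1}\rangle$. Choose a $\rho$-net $\mathcal G_\ell\subset\mathcal X_\ell$ with $\log|\mathcal G_\ell|\le H(\mathcal X_\ell,\rho)$. Let $\mathcal F_\ell$ consist of $\mathcal F_{\ell-1}$ and all traces produced by a neuron, or a member of a pair, with drives in $\mathcal G_\ell$. Writing $h_\ell=\log(2|\mathcal F_\ell|)$, we have

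$$h_\ell\le C\big(h_{\ell-1}+H(\mathcal X_\ell,\rho)\big).\tag{2}$$

**Lemma 2.2 (Rounding by Noise).** *If the $m$ inputs are shattered, then $m\le2h_L$.*

*Proof.* Given a network, choose its noise layer by layer. Suppose all earlier neurons have traces in $\mathcal F_{\ell-1}$. Each drive in layer $\ell$ then lies in $\mathcal X_\ell$, and its difference from a nearest member of $\mathcal G_\ell$ is an admissible noise. With that noise, the traces of layer $\ell$ lie in $\mathcal F_\ell$.

The resulting output trace determines all robust labels. Hence $2^m\le|\mathcal F_L|$. ∎

Since $m$ enters $\lambda$ only logarithmically, a bound $h_L\le C\lambda^{O(L)}A$ with $A$ polynomial in $S,D$ gives $d=\tilde O(A)$.

### 2.2 The Quadratic Bound at Every Depth

Spike times can jump under small perturbations, but spike counts are stable up to an additive constant. For one neuron this is related to the Alexiewicz-norm estimates of [18]. For a pair we adapt the contraction argument for reflection maps [17].

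**Lemma 2.3 (Stability of Counts).** *Let $0\le\beta<1$, where $\beta=0$ denotes plain neurons, and put $g=1/(1-\beta)$. With or without a cap,*

$$\|N-N'\|\le g\,(1+\|X-X'\|),$$

*where the norms include a maximum over the pair.*

*Proof.* Fix $t$. Let $u\le t$ be the last spike time of neuron 1 in the first run, or $0$ if there is none. Then $N_1(t)=X_1(u)-\beta N_2(u)$.

If neuron 1 has reached its cap by time $t$ in the second run, then $N_1(t)\le N_1'(t)$. Otherwise

$$N_1'(t)\ge N_1'(u)\ge X_1'(u)-\beta N_2'(u)-1 .$$

In both cases $N_1(t)-N_1'(t)\le1+\|X-X'\|+\beta\|N-N'\|$. Exchange the neurons and the runs, and take suprema. ∎

**Lemma 2.4 (Propagation).** *In the setting of Lemma 2.3, suppose all members of $\mathcal F_L$ take values in $[0,R]$, with $1\le R\le CS$. If $A\ge R^2$ and $H(\mathcal Y,\varepsilon)\le A/\varepsilon^2$ for $\varepsilon\ge\rho/4$, then $h_L\le C\lambda^{4L}A$.*

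*Proof.* We show by induction that $h_\ell\le A_\ell$ and $H(\mathcal F_\ell,\eta)\le A_\ell/\eta^2$ for all $\eta>0$, where $A_0=A$ and $A_\ell=C\lambda^4A_{\ell-1}$. The case $\ell=0$ is clear. For the step, Lemma 2.1(c) gives

$$H(\mathcal X_\ell,\varepsilon)=O(\lambda^4A_{\ell-1}/\varepsilon^2)\qquad(\varepsilon\ge\rho).$$

By (2), $h_\ell=O(\lambda^4A_{\ell-1})$. This also handles $\eta<2g$, since $\mathcal F_\ell$ can be covered by singletons.

For $2g\le\eta<R$, Lemma 2.3 shows that drives within $\eta/2g$ produce traces within $\eta$. Therefore

$$H(\mathcal F_\ell,\eta)\le\log3+H(\mathcal F_{\ell-1},\eta)+2H(\mathcal X_\ell,\eta/2g)=O(\lambda^4A_{\ell-1}/\eta^2).$$

For $\eta\ge R$ the entropy is zero. ∎

**Theorem 2.1 (Quadratic Upper Bound).** *Under Assumption 1.1, networks with signed weights and either plain neurons or lateral inhibition $\beta<1$ have $d=\tilde O(S^2)$.*

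*Proof.* Apply Lemma 2.4 with $R=CS$ and $A=C\lambda^2S^2$, using (1). Then apply Lemma 2.2. ∎

### 2.3 Excitatory Networks and the Hard Cap

In this subsection $\langle\cdot\rangle$ is restricted to nonnegative coefficients. The preceding lemmas remain valid, and all members of $\mathcal X_\ell$ are now nondecreasing in time.

**Lemma 2.5 (Hadamard Blocks).** *Let $k$ be a power of two, and let $b\ge1$ be an integer with $kb\le S$. One plain excitatory neuron shatters $bk^2$ inputs that are $k^2$-sparse and use $2bk^2$ channels. The readout is whether it fires at least $k$ times.*

*Proof.* Let $Q$ be a Hadamard matrix of order $n=k^2$. Use $b$ disjoint blocks of channels $(j,\pm)$, $j\in[n]$. The $i$th input of a block fires that block's channels $(j,Q_{ij})$ at the start of every bin, and no other channel.

Write the labels of a block as $y=Qv$. Then $\|v\|_2=1$, so $\|v\|_1\le k$. Choose $u_j\ge|v_j|$ with $\sum_ju_j=k$, and give channel $(j,\pm)$ the weight $(u_j\pm v_j/2)/S$. The weights are nonnegative, and their total over all blocks is $2kb/S\le2$.

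On input $i$ the drive increases to $k+y_i/2-o(1)$. Under any noise, it reaches $k$ exactly when $y_i=1$. ∎

**Theorem 2.2 (Excitatory Networks).** *Under Assumption 1.1, let $D\ge2$ and $1\le s\le D$. Plain excitatory networks on $s$-sparse inputs have*

$$d=\tilde\Theta\big(\min\{D,\;S\sqrt s,\;S^2\}\big).$$

*On unrestricted inputs this is $\tilde\Theta(\min\{D,S^2\})$.*

*Proof.* For the lower bound, let $k$ be the largest power of two not exceeding $\min\{\sqrt s,S,\sqrt{D/2}\}$, and let $b=\lfloor\min\{S/k,D/2k^2\}\rfloor$. Lemma 2.5 gives $d\ge\frac12\min\{Sk,D/2\}$. This suffices, because $S\sqrt D\ge\min\{D,S^2\}$.

The upper bound $\tilde O(S^2)$ is Theorem 2.1. For the other two, let $\Phi$ consist of the signals $F^jN_i$, where $i$ is an input channel and $1\le j\le L+1$.

We claim that each member of $\mathcal F_\ell$ has the form $v+z$, where $\|z\|\le C$ and $v$ is a nonnegative combination, of total weight at most $C$, of the $F^jN_i$ with $j\le\ell+1$. By induction, a drive $G\in\mathcal G_\ell$ has this form with $j\le\ell$. Since $G$ is nondecreasing, its output trace is

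$$F\lfloor G\rfloor=Fv+F(z+\lfloor G\rfloor-G),$$

which proves the claim.

Thus $\mathcal X_\ell\subset\mathcal V+\langle\mathcal Z\rangle$, where $\mathcal V=C\langle\Phi\rangle$ and $\mathcal Z$ contains one remainder $z$ for each member of $\mathcal F_{\ell-1}$. Lemma 2.1(b) and (2) give

$$h_\ell\le C\lambda h_{\ell-1}+C\,H(\mathcal V,\rho/2).$$

Lemma 2.1(a), with $B$ enlarged, bounds the last entropy by $C\lambda D$.

For the sparse bound, note that at each grid point the values of $\Phi$ lie in $[0,S]$ and sum to at most $(L+1)sS$. Their Euclidean norm is therefore $O(S\sqrt s)$. Round the coefficients of $v\in\mathcal V$ independently and without bias to adjacent multiples of $1/p$, where $p=\lceil CS\sqrt{s\lambda}\rceil$.

By Hoeffding's inequality, with probability above $1/2$ the error is at most $\rho/8$ on the whole grid. By Markov's inequality, with probability at least $1/2$ the total weight at most doubles. There are at most $(|\Phi|+1)^{Cp}$ such rounded vectors, so $H(\mathcal V,\rho/2)\le C\lambda^2S\sqrt s$. ∎

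**Theorem 2.3 (Hard Cap).** *Under Assumption 1.1, plain excitatory networks with cap $K$ have $d=\tilde O(SK)$. If $D\ge2SK$, they also have $d\ge SK/4$.*

*Proof.* For the lower bound, use Lemma 2.5 with $K/2<k\le K$ and $b=\lfloor S/k\rfloor$.

For the upper bound, replace $\mathcal Y$ by $\mathcal Y'=\{\min(Y,K+1):Y\in\mathcal Y\}$. Lemma 2.2 still holds. Indeed, for a drive $Y+Z$ with hidden part $Z\ge0$, choose $G\in\mathcal G_\ell$ within $\rho$ of $X'=\min(Y,K+1)+Z$, and use the noise $G-X'$. The noisy drive equals $G$ until $Y$ reaches $K+1$, and by then the cap is exhausted.

Each $Y$ is the mean of a random signal $\xi$ that is either $0$ or $B$ times an input trace. Let $\rho/4\le\varepsilon\le K+1$. At a point where $Y\le K+1$, we have $0\le\xi\le BS$ and $\operatorname{Var}\xi\le BS(K+1)$. By Bernstein's inequality, an average of $p$ samples errs there by more than $\varepsilon/4$ with probability at most $2\exp(-cp\varepsilon^2/SK)$.

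At a point where $Y>K+1$, apply the same inequality to $(K+1)\xi/Y\le\xi$. With the same failure probability, the average is at least $K+1-\varepsilon/4$.

So truncated averages of $O(\lambda SK/\varepsilon^2)$ samples approximate $\mathcal Y'$ on the grid, and $H(\mathcal Y',\varepsilon)\le C\lambda^2SK/\varepsilon^2$. For larger $\varepsilon$ the entropy is zero. Apply Lemma 2.4 with $R=K$. ∎

For large $D$, the quadratic growth proposed in [1] and its reduction to linear growth by a constant cap are therefore both sharp in this setting.

## 3 Implications for Inhibitory and Refractory Circuitry

Both constructions in this section use the same schedule. Put $U=\lfloor S/(6L+6)\rfloor$ and divide time into **phases** of $3U$ bins. The input has room for $2L+2$ phases. Input channels fire only in the first $U$ bins of a phase.

Since $Se^{-U/\tau}=o(1)$, the spikes emitted by a given time have delivered all but $o(1)$ of their charge $U$ bins later. Input drives thus settle within two thirds of a phase, and the spikes they have caused by then settle by its end. All statements below hold under every noise. The readout is whether the output neuron fires.

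### 3.1 Effect of Weak Inhibition

With $D=O(\log S)$, Theorem 2.2 gives plain excitatory networks polylogarithmic dimension. Any fixed positive amount of lateral inhibition changes this.

**Theorem 3.1 (Weak Inhibition).** *Under Assumption 1.1, let $L\ge2$ and $D\ge2\log_2S+2$. Then $d=\tilde\Theta(S^2)$ for plain networks with signed weights. The same holds for lateral inhibition $0<\beta<1$, with excitatory or signed weights.*

*Proof.* The upper bound is Theorem 2.1. Let $k$ be largest with $192k^22^{k/2}\le U$, so that $2^k\ge cS^2/\log^4S$. We shatter inputs indexed by $x\in\{0,1\}^k$:

- In phase 1, a *hold* channel fires $U$ times.
- In phase 2, channel $j\in[k]$ fires $Ux_j$ times.
- In phase 3, a *release* channel fires $U$ times.

For $a\subseteq[k]$ put $\sigma_a=\sum_{j\in a}x_j$. A labeling has a Fourier expansion $y(x)=\sum_a\hat y_a(-1)^{\sigma_a}$ with $\sum_a|\hat y_a|\le2^{k/2}$. Put $c_0=-2$ and $c_l=4(-1)^{l+1}$ for $l\ge1$. Piecewise linear interpolation of $(-1)^\sigma$ gives

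$$y(x)-y(0)=\sum_a\sum_{l=0}^{k-1}\hat y_a\,c_l\,(\sigma_a-l)_+ .$$

*Signed weights.* Hidden neuron $(a,l)$ has weight $1/k$ from each channel in $a$ and weight $-l/k$ from the hold channel. It is silent in phase 1. With $z=(U/k)(\sigma_a-l)_+$, its count never exceeds $z+2$, and its trace is at least $z-2$ from phase 3 on.

The output neuron has weight $3k\hat y_ac_l/U$ from neuron $(a,l)$. These weights have $\ell_1$ norm at most $1/16$. It also has hold weight $-1$ and release weight $1+3y(0)/U$.

The hold keeps the output silent through phase 2. Afterwards its drive is within $1/4$ of a function that increases to $3y(x)$. It therefore fires exactly when $y(x)=1$.

*Excitatory weights with $0<\beta<1$.* Give each of these neurons a partner. Replace every synapse of weight $-w$ by a synapse of weight $w/\beta$ onto the partner. Let $Z$ be the nondecreasing inhibitory drive that was removed, and let $N_p$ be the partner's count. Then $\beta N_p\le Z+1/16$ always, and $\beta N_p\ge Z-17/16$ until the neuron itself first fires.

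The original neurons receive no excitation in phase 1, so they are silent there. For a hidden neuron, $Z$ changes by only $o(1)$ afterwards, so both inequalities persist up to $o(1)$. The bounds $z\pm2$ leave room for this error.

Until the output neuron first fires, its total error from phase 3 on is less than $2$. Its decision is therefore unchanged. ∎

### 3.2 Effect of Strong Inhibition and Refractory Gating

The constant in Lemma 2.3 diverges at $\beta=1$. From that point on, a small lead lets one neuron suppress its partner indefinitely, as in spiking winner-take-all circuits [19]. A pair can then act as a **latch**: it detects a bias of order $1/S$ in its input rates and reports the sign with $\Theta(S)$ spikes. A single refractory neuron can do the same.

The next lemma, proved in Appendix A, shows that the capacities of successive such layers multiply. Put $k=6L\lceil\log_2S\rceil$ and $E=2k+1$.

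**Lemma 3.1 (Product Circuits).** *Let $n_1,\dots,n_L\in[2,S^2]$ be powers of two, and let $\Omega=[n_1]\times\dots\times[n_L]$. There is a set of at most $2(n_1+k)$ functions $\Omega\to\{\pm1\}$, called literals, from which every labeling of $\Omega$ is computed by a circuit of depth $L$ and size $S^{O(L^2)}$. Each gate in layer $\ell$ has the form $\operatorname{sign}y$, where*

$$y=\sum_\psi c_\psi\psi,\qquad c_\psi\ge0,\qquad\sum_\psi c_\psi\le2E\sqrt{n_\ell},\qquad1\le|y|\le E\ \text{ on }\Omega .$$

*Here $\psi$ ranges over layer $\ell-1$, and layer $0$ consists of the literals.*

**Theorem 3.2 (Strong Inhibition and Refractoriness).** *Under Assumption 1.1, let $D\ge C\log S$. Consider lateral inhibition $\beta\ge1$ with excitatory or signed weights, or refractory neurons with signed weights. Then*

$$d=\tilde\Theta\big(\min\{D,S^2\}\,S^{2L-2}\big).$$

*With signed weights and cap $K$, both neuron types have*

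$$d=\tilde\Theta\big(\min\{D,S^2\}\,K^{2L-2}\big).$$

*Proof.* Put $K=S$ if there is no cap.

*Upper bound.* By (1) and (2), $h_1\le C\lambda^2\min\{D,S^2\}$. Hidden traces are bounded by $CK$. Lemma 2.1(b) therefore gives

$$h_\ell\le C\lambda K^2h_{\ell-1}+C\lambda^2\min\{D,S^2\}.$$

Iterate and apply Lemma 2.2.

*Parameters for the lower bound.* For pairs let $M=3$ and $P=1$. For refractory neurons let $M\ge3$ and $P$ be the constants of Appendix B. Put

$$\Delta=2ME,\qquad q=\min\{K-\lceil\Delta\rceil,\lfloor U/P\rfloor\}-1,$$

and set $q_0=U$ and $q_\ell=q$ for $\ell\ge1$. Let $n_\ell$ be the largest power of two with

$$32\Delta^2\sqrt{n_\ell}\le q_{\ell-1},\tag{3}$$

subject also to $n_1\le D/4$. Then

$$|\Omega|\ge c\min\{D,S^2\}K^{2L-2}/\log^{4L}S .$$

If $q$ is too small to allow $n_2\ge2$, then $K=O(\log^2S)$, and the construction below at depth one already gives this bound. It remains to shatter $\Omega$.

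*Inputs.* We use one channel per literal and at most four control channels per layer. These fit into $D$ channels.

In phase 1, each layer's hold channel fires $U$ times. In phase 2, each literal equal to $+1$ fires $U$ times. Then the layers take turns. Each has a release phase, in which its release channel fires $U$ times. Each layer except the last then has a latch phase.

*Invariant.* Each gate $\psi$ in a layer $\ell<L$ is represented by a neuron with the following behavior.

- If $\psi=-1$, the neuron never fires.
- If $\psi=1$, it is silent in phase 1 and fires at most $q_\ell+\Delta$ times. Its trace is at least $q_\ell-1$ from the release phase of layer $\ell+1$ on.

The literal channels satisfy this for $\ell=0$.

*Integration.* Consider a gate $\operatorname{sign}y$ in layer $\ell$, and put $\Gamma=\sum_\psi c_\psi$. Give its neuron the weight $2Mc_\psi/q_{\ell-1}$ from $\psi$. By (3), these weights sum to at most $1/(16\Delta)$. Their contribution to the drive vanishes in phase 1 and never exceeds $U/2$. From the neuron's release phase on, it is within $1/16$ of

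$$2M\sum_{\psi=1}c_\psi=M(\Gamma+y).$$

Add the hold weight $-1$ and the release weight $1-M\Gamma/U\in[0,1]$. Apart from the spikes of its latch phase, the neuron then satisfies:

(∗) It is silent before its release phase. Afterwards its noisy drive is within $3/16$ of a nondecreasing function that equals $My$ from the end of that phase on.

In the paired model, each such neuron has its own partner, which so far has no synapses and is silent. In layer $L$, property (∗) says that the neuron fires exactly when $y>0$, as required. For $\ell<L$ we must supply the latch.

*Latch by lateral inhibition.* In the latch phase, one channel fires $q$ times, with weight $1$ onto both the neuron and its partner. From the start of this phase, the two drives differ by $My$ up to $1/4$. Call the member with the larger drive $a$ and the other $b$. Member $b$ has not yet fired, and as long as that remains true,

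$$V_b=X_b-\beta N_a\le X_a-1-N_a=V_a-1\le0 .$$

Here we used $\beta\ge1$, and also $N_a\le q+\Delta<K$, so that the cap is not reached. Thus $b$ never fires.

If $y<0$, the gate's neuron is $b$. If $y>0$, it is $a$ and behaves as a plain neuron. It fires at least $q$ times within two thirds of the phase. This proves the invariant.

*Latch by refractoriness.* Appendix B derives the invariant from (∗).

*Removing negative weights.* In the paired construction only the hold weights are negative. If there is no cap, replace each by a synapse of weight $1+1/(2U)$ onto the partner, and increase the release weight by $\beta-1$.

The partner then fires exactly $U$ times in phase 1, which lowers the neuron's potential by $\beta U$. The partner is left at potential $1/2\pm1/8$, so it does not fire again before a latch phase. Absorbing these $U$ spikes into the drives restores (∗). The lead in the latch phase is still at least $1$, so the argument above applies. ∎

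## Discussion

The exponent is governed by how much a bounded perturbation of the drive can change a spike count. For plain neurons and for $\beta<1$ the change is bounded, and depth costs only logarithmic factors beyond $S^2$. With a latch the change can be of order $K$, and each further layer multiplies the dimension by about $K^2$.

For $D=\Theta(\log S)$, with a large enough constant, excitatory networks of depth $L\ge3$ display three distinct regimes. Their dimension is polylogarithmic without inhibition, $\tilde\Theta(S^2)$ for $0<\beta<1$, and $\tilde\Theta(S^{2L-2})$ for $\beta\ge1$. All our constructions have width polynomial in $S$, so a logarithmic dependence on fan-in cannot absorb these gaps.

The results also qualify the role of the hard cap. For plain excitatory networks, a constant cap is sufficient for linear growth. It is not necessary, since one-hot inputs already give $\tilde O(S)$. With signed weights it is not sufficient: Theorem 3.2 gives $\tilde\Theta(S^2)$ for $K=1$ and $D\ge S^2$.

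**Scope note.** The theorems concern the noise margin of Assumption 1.1, rather than the causal-piece margin of [1], and they do not describe a fixed small architecture. The lower bounds use inputs with empty bins, so they do not apply to a latency code in which every channel fires for every token. Those of Section 3 also use skip connections from $O(L)$ control channels. Lateral inhibition is instantaneous and confined to pairs. We do not determine the exponent for leaky neurons, divisive normalization, or purely excitatory refractory networks.

## Conclusion

For norm-bounded, noise-tolerant nLIF networks, the quadratic and linear exponents proposed in [1] are both attained by plain excitatory neurons with sufficiently many input channels. The quadratic upper bound survives signed weights, weak lateral inhibition and any fixed depth. Strong lateral inhibition, or refractoriness with signed weights, raises the dimension to $\tilde\Theta(\min\{D,S^2\}S^{2L-2})$. These mechanisms add capacity, and width-free guarantees for them require correspondingly more data.

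## A Proof of the Product Circuit Lemma

We remove one coordinate per layer. The tool is an expansion with uniformly bounded coefficients, known as a Kashin representation [20], which we obtain by the fourth moment method [21].

**Bounded coefficients.** Identify $[n]$ with the field $\mathbb F_n$. Let $u(i)=(-1)^{\operatorname{Tr}p(i)}$, where $p$ is a uniformly random polynomial of degree at most $3$. These signs are uniform and four-wise independent. For $v\in\mathbb R^n$ it follows that

$$\mathbb E\langle v,u\rangle^2=\|v\|_2^2,\qquad\mathbb E\langle v,u\rangle^4\le3\|v\|_2^4 .$$

Hölder's inequality gives $\mathbb E|\langle v,u\rangle|\ge\|v\|_2/\sqrt3$. The left side is the support function of the compact convex set $\{\mathbb E[g_uu]:|g_u|\le1\}$. This set therefore contains the Euclidean ball of radius $1/\sqrt3$. Hence every $f\in\{\pm1\}^n$ can be written as

$$f(i)=\sqrt{3n}\;\mathbb E[g_u\,u(i)],\qquad|g_u|\le1.\tag{4}$$

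**Removing a coordinate.** Let $\mathcal C_\ell$ consist of the functions

$$f(i_1,\dots,i_\ell)\,u_{\ell+1}(i_{\ell+1})\cdots u_L(i_L),$$

where $f$ is any $\pm1$-valued function and each $u_j$ is as above. Then $\mathcal C_L$ contains all labelings.

For $\ell\ge2$, apply (4) in the variable $i_\ell$, separately for each value of $(i_1,\dots,i_{\ell-1})$. Each coefficient $g_u$ becomes a $[-1,1]$-valued function of those variables. It is therefore a convex combination of $\pm1$-valued functions, and

$$\mathcal C_\ell\subset\sqrt{3n_\ell}\,\operatorname{conv}\mathcal C_{\ell-1}.\tag{5}$$

**Literals.** We take the following functions and their negatives:

- the $n_1$ columns of a Sylvester–Hadamard matrix, as functions of $i_1$; one of them is constant;
- the signs encoding $i_\ell,i_\ell^2,i_\ell^3$ in a basis over $\mathbb F_2$, for $2\le\ell\le L$; there are fewer than $k$ of these.

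As in Lemma 2.5, every $\pm1$-valued $f(i_1)$ is a combination of literals with $\ell_1$ norm at most $\sqrt{n_1}$. This settles depth one.

**First layer.** The field trace is $\mathbb F_2$-linear. Each $\varphi\in\mathcal C_1$ is therefore a product $x_1\cdots x_j$ with $j\le k$, where $x_1$ is a sign function of $i_1$ and the other factors are literals. For $0\le l\le j$, define

$$\theta_l=\operatorname{sign}(j-2l+1-x_1-\dots-x_j).$$

The argument is odd and has absolute value at most $E$. As a combination of literals, it has $\ell_1$ norm at most $2k+\sqrt{n_1}\le E\sqrt{n_1}$.

The gate $\theta_l$ equals $1$ exactly when at least $l$ factors equal $-1$. Hence $\theta_0=1$ and

$$\varphi=\gamma\,\theta_0+\sum_{l=1}^j(-1)^l\theta_l,\qquad\gamma=\sum_{l=0}^j(-1)^l\in\{0,1\}.\tag{6}$$

These coefficients have $\ell_1$ norm at most $E$.

**The circuit.** Let layer 1 contain all the gates $\pm\theta_l$, and let layer $\ell\ge2$ be $\mathcal C_\ell$. By (5) and (6), each gate in layer $\ell\ge2$ equals a combination of the preceding layer with norm at most $2E\sqrt{n_\ell}$. In particular $|y|=1$ there. All layers are closed under negation, so the coefficients can be made nonnegative.

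By Carathéodory's theorem, each gate needs at most $|\Omega|+1$ predecessors. A single labeling thus uses $S^{O(L^2)}$ gates. ∎

## B The Refractory Latch

The latch uses pulses of zero net charge. A neuron that fires on the rising side of a pulse misses part of the falling side while refractory. This leaves it high enough to fire on the next pulse.

**Pulses.** Put

$$\omega=\tfrac12\min\{r,1\},\qquad\mu=e^{-(r-\omega)/\tau}<1,\qquad M=\frac3{1-\mu},\qquad a=\frac M{\kappa(\omega)} .$$

The pulse $z(t)=a(\kappa(t)-\kappa(t-\omega))$ increases from $0$ to $M$ on $[0,\omega]$. Afterwards it equals $Me^{-(t-\omega)/\tau}$. Choose an integer $P>2r+\tau$ with

$$e^{-P/\tau}+\sum_{j\ge1}z(jP)\le1/16 .$$

Let $t_0$ be the start of the latch phase. Put $t_j=t_0+jP$ for $1\le j\le q$, and $t_{q+1}=2S$. The layer's hold channel fires once more, at $t_0$. A channel of weight $a$ fires at $t_1,\dots,t_q$, and a channel of weight $-a$ fires at $t_1+\omega,\dots,t_q+\omega$. The neuron's weights have $\ell_1$ norm at most $3+2a$.

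By (∗), from the release phase on the noisy drive $X$ is within $1/4$ of an *ideal drive*. The ideal drive is nondecreasing up to $t_0$, and afterwards equals

$$\begin{cases}My-\kappa(t-t_0)&\text{on }[t_0,t_1],\\ My-1+z(t-t_j)&\text{on }[t_j,t_{j+1}],\quad1\le j\le q.\end{cases}$$

If $y\le-1$, then $X<1$ throughout, and the neuron never fires. Assume now that $1\le y\le E$.

**Before the pulses.** The first spike requires the ideal drive to reach $3/4$. Each later spike requires a further rise of at least $1/2$, on a disjoint interval. So at most $2My\le\Delta$ spikes occur up to time $t_1$.

No spike occurs at a time $t\in[t_1-r,t_1]$. To see this, let $u$ be the start of the current integration period.

- If $u\ge t_0$, the ideal drive decreases on $[u,t]$, so $X(t)-X(u)\le1/2$.
- If $u<t_0$, then $X(t_0)-X(u)<1$, while $X(t)-X(t_0)\le1/2-\kappa(P-r)<0$.

Thus at $t_1$ the neuron is integrating from a time $u$ with $X(u)\le My+1/4$. Since

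$$X(t_1+\omega)-X(u)\ge M-3/2>1,$$

it fires in $(t_1,t_1+\omega]$.

**During the pulses.** Suppose the neuron fires in $(t_j,t_j+\omega]$. Its refractory period ends at a time $u\in(t_j+r,t_j+r+\omega]$, which is after the peak and before $t_{j+1}$. The ideal drive decreases on $[u,t_{j+1}]$, so $V\le1/2$ there and no spike occurs. Moreover,

$$X(u)\le My-1+\mu M+1/4 .$$

If $j<q$, the drive at the next peak exceeds $X(u)$ by at least $(1-\mu)M-1/2>1$. The neuron therefore fires in $(t_{j+1},t_{j+1}+\omega]$.

By induction it fires exactly once per pulse, always within the first $U$ bins of the phase. Its total count lies between $q$ and $q+\Delta<K$, which proves the invariant. ∎
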